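# DyNetKAT in Flight: Deciding the Atomicity of Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** DyNetKAT describes network updates under the assumption that a packet crosses the network in a single step. We study the problem of checking this assumption. Given a network in which unboundedly many unicast packets with finite headers move hop by hop, is it linearizable with respect to a finite-control DyNetKAT specification?

Over unordered links, the problem is 2-EXPSPACE-complete if packets never change the state of the specification, and EXPSPACE-complete if they change the state of neither side. If packets change both states a bounded number of times, it is decidable, even over unbounded FIFO queues when the number of hops per packet is bounded. All other combinations of these restrictions are undecidable. We also obtain that linearizability of finite-state concurrent objects is in EXPSPACE for unboundedly many readers and boundedly many concurrent updates, without fixed linearization points.

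## I. Introduction

Languages for Software Defined Networks differ in how much of a packet's journey they expose. NetKAT [2] describes a fixed configuration, and Concurrent NetKAT [3] adds shared state and fine-grained concurrency. DyNetKAT, by Caltais, Hojjat, Mousavi and Tunç [1], places a process algebra on top of NetKAT and treats each journey as atomic, following the per-packet consistency of Reitblatt et al. [4]. Its authors leave open the analysis of a finer semantics, in which updates interleave with the hops of packets.

A verdict obtained in DyNetKAT applies to a real network only if that network behaves *as if* packets were atomic. We ask when this can be decided. The natural criterion is linearizability [5], with packets in the role of operations.

For finite-state systems with boundedly many threads, linearizability is EXPSPACE-complete [6], [7]. With unboundedly many threads it is undecidable [8]. Decidable cases are known when the linearization points of state-changing operations are fixed, when the number of barriers in a history is bounded [8], and for particular data-independent data structures [9]. These do not cover our problem. A network has no fixed bound on packets in flight, packets keep arriving, and an update takes effect at an unspecified moment of its rollout. Moreover, packets wait in FIFO queues.

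In the networking literature, Finkbeiner et al. [10] check temporal properties of individual flows during updates, and Velner et al. [11] check isolation in stateful networks. Amir et al. [12] decide serializability, which disregards the real-time order of packets.

### A. Running Examples

**Example 1.** In the distributed controller example of [1], traffic entering at port 2 must not reach port 15. The synchronising controllers disable the ingress switch $S1$ before they reconfigure $S4$ and $S6$, which excludes this flow in the atomic semantics. Now let a packet pass $S1$ and $S5$ and wait at port 8 while all updates are performed. It continues through ports 9, 11 and 13 to port 15. The breach is real, and the atomic model does not show it.

**Example 2.** A controller replaces a policy $p$ by $q$ with a two-phase update [4], switching two ingress points one after the other. Every packet follows either $p$ or $q$. Yet one packet may be delivered according to $q$ before another enters and follows $p$. No single moment of change explains both, so atomicity cannot be checked packet by packet.

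### B. Our Contributions

A network is *passive* if packets never change its state, and *bounded* if they do so at most a given number of times. Fields have finite domains, packets are unicast, and specifications have finite control. Implementations may spawn processes. We prove the following classification.

| Implementation | Specification | Unordered links | FIFO links, bounded hops |
|---|---|---|---|
| passive | passive | EXPSPACE-complete | decidable |
| arbitrary | passive | 2-EXPSPACE-complete | undecidable |
| bounded | bounded | decidable | decidable |
| arbitrary | bounded | undecidable | undecidable |
| passive | arbitrary | undecidable | undecidable |

The three classes are nested, so the table settles decidability for all nine combinations. In addition:

- we bound the number of packets that a counterexample must track at once (Theorems 1 and 2);
- we show that one packet at a time suffices when a passive specification leaves only the timing of its updates open, which gives a PSPACE procedure for passive finite-control implementations (Theorems 3 and 4);
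- we derive a decidable case of linearizability for concurrent objects that is, to our knowledge, new (Corollary 1).

### C. Structure of Paper

Section II defines the in-flight semantics and atomicity. Section III proves the cut-off theorems, and Section IV turns them into decision procedures. Section V contains the lower bounds. Section VI concludes.

## II. Language Design

### A. Brief Overview of DyNetKAT

Packet fields range over finite domains. We write $\mathit{Pk}$ for the set of packets and $P=|\mathit{Pk}|$. Domain sizes are part of the input, so $P\le 2^n$ for an input of size $n$. A **dup**-free NetKAT policy $N$ denotes a relation $[\![N]\!]\subseteq \mathit{Pk}\times\mathit{Pk}$.

**Definition 1 (Networks).** A *network* is a DyNetKAT policy $\delta_{\mathcal L}(X_1\parallel\dots\parallel X_k)$, where $\mathcal L$ contains all sends and receives. Every variable has an equation of the form

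$$X\triangleq\bigoplus_i a_i\,;(Y_{i,1}\parallel\dots\parallel Y_{i,k_i}),\qquad a_i::=N\mid x!N\mid x?N.$$

An empty parallel composition is $\bot$. A *state* is a multiset of variables, called its components. There are two kinds of step.

- In a *control step*, labelled $\mathbf{rcfg}(x,N)$, two components execute $x!N$ and $x?N$.
- In a *packet step*, labelled $(\sigma,\sigma')$, one component executes a prefix $N$ with $(\sigma,\sigma')\in[\![N]\!]$.

In both cases the participants are replaced by their continuations.

This is the semantics of [1] with the packet lists left implicit. As there, $+$ acts as nondeterministic choice.

A network has *finite control* if all $k_i\le1$. It then has $2^{O(n)}$ reachable states. A packet step is *triggering* if it changes the state, and a *loop* otherwise. A network is *passive* if every packet summand of each $X$ has the form $N;X$. It is *$b$-bounded* if no path from its initial state has more than $b$ triggering steps. For bounded networks, $b$ is supplied with the input.

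Both running examples of [1] are passive networks, once subterms are named. Bounded networks also cover finitely many updates triggered by data packets, as in [13]. Examples are a firewall whose holes stay open and a learning switch that never forgets.

### B. Design Decisions

We keep the syntax of DyNetKAT and read it in two ways. In a *specification* $S$, a packet step is a whole journey. In an *implementation* $I$, it is one hop. Specifications always have finite control.

A set of channels is declared *visible*, and all other control steps are *hidden*. To specify an update, one writes a visible request, a hidden step that changes the tables, and a visible acknowledgement. The specification may then choose the moment of change with hindsight.

### C. In-Flight Semantics

An implementation comes with predicates $\mathit{in}$ and $\mathit{out}$.

**Definition 2 (Executions).** An *execution* of $I$ starts in the initial state with no packets in flight. It is a finite sequence of the following events, at strictly increasing positive real times:

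- a control step of $I$;
- the *injection* of a packet whose content satisfies $\mathit{in}$;
- a *hop*, in which a packet in flight changes its content from $\sigma$ to $\sigma'$ while $I$ takes a step labelled $(\sigma,\sigma')$;
- the *delivery* of a packet whose content satisfies $\mathit{out}$, which then leaves the network.

Over *unordered links*, any packet in flight may move. Over *FIFO links*, designated fields determine the link on which a packet waits, and each link is an unbounded queue. A packet joins the tail of its queue on injection and after each hop. Only the head of a queue may hop or be delivered.

Unless stated otherwise, a FIFO implementation comes with a bound $h$ on the number of hops of any packet. A time-to-live field enforces such a bound.

The events of one packet form a *flight*, which is either *delivered* or *pending*. Its *lifetime* is the open interval from injection to delivery, unbounded if the flight is pending. The *flow* of a delivered flight is the pair of its first and last contents. A delivered flight lies *inside* another if their flows are equal and its lifetime is contained in that of the other.

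The *width* of a set of flights is the largest number of them alive at one time. The width of an execution is that of the set of all its flights. A flight is *free* if none of its hops is triggering. Under either link discipline, deleting a free flight from an execution leaves an execution.

**Definition 3 (Atomicity).** A *linearization* of an execution $E$ is a finite path of $S$ from its initial state, with strictly increasing times, such that:

1. its visible steps are those of $E$, at the same times;
2. its packet steps are assigned to distinct flights, and every delivered flight receives one;
3. a step $(\sigma,\sigma')$ assigned to a flight occurs in its lifetime, the flight was injected as $\sigma$, and, if delivered, it was delivered as $\sigma'$.

The implementation $I$ is *atomic* with respect to $S$ if every execution has a linearization.

Lifetimes are open, so we may always move the non-visible steps of $S$ slightly to avoid the event times of $E$.

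If $S$ is passive, its packet steps are loops and can be inserted or removed freely. In this case a *run* is a timed path of control steps of $S$ with the visible steps of $E$. A run *serves* a delivered flight if, at some moment of the flight's lifetime, the current state has a loop labelled with its flow. A *witness* is a set of delivered flights such that no run serves them all. Thus $E$ has no linearization if and only if it has a witness.

## III. Semantic Results

We shrink counterexamples by joining the past of one packet to the future of another.

**Lemma 1 (Domination).** Let $S$ be $b$-bounded, and let $E$ and $E'$ be executions with the same timed visible steps. Let $\varphi$ be an injection from the flights of $E'$ to those of $E$ such that:

- each flight $f$ of $E'$ equals $\varphi(f)$ or lies inside it;
- each delivered flight of $E$ outside the image of $\varphi$ has $b+1$ flights of $E'$ inside it.

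If $E'$ has a linearization, then so does $E$.

*Proof.* Reassign the step of each $f$ to $\varphi(f)$. Let $g$ be a delivered flight outside the image. At least one of the $b+1$ flights inside $g$ was assigned a loop. Repeat that loop immediately afterwards and assign the copy to $g$. ∎

### A. Unordered Links

Two lifetimes *cross* if they intersect and neither contains the other.

**Lemma 2 (Exchange).** Over unordered links, let $f,g$ be delivered flights of $E$ with the same flow and crossing lifetimes. Suppose that they have the same content at a time $t$ between two events. Exchanging their events after $t$ gives an execution $E'$ with the same steps of $I$. The two new flights have the same flow as before, and their lifetimes are the intersection and the union of the old ones. If $E'$ has a linearization, then so does $E$.

*Proof.* Whether a packet can move depends only on its content and on the state of $I$, so $E'$ is an execution. In a linearization of $E'$, the step assigned to the union occurs in the lifetime of $f$ or of $g$. Give it to that flight, and give the step assigned to the intersection to the other. ∎

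The lemma does not require $f$ and $g$ to be free.

**Theorem 1 (Cut-off for Unordered Links).** Suppose that $I$ is not atomic with respect to $S$ over unordered links.

(a) If $S$ is passive, some execution has a witness of width at most $P^3$.

(b) If $I$ and $S$ are $b$-bounded, some execution of width at most $b+(b+1)P^3$ has no linearization.

*Proof.* (a) Choose an execution and a witness $W$ with $|W|$ minimal. If its width exceeds $P^3$, then two flights of $W$ have the same flow and the same content at some time between events. If one lies inside the other, remove the outer one from $W$. Otherwise exchange them, and replace both in $W$ by the flight whose lifetime is the intersection. A run serving the remaining flight serves both old flights. In either case we obtain a smaller witness, a contradiction.

(b) Choose an execution without a linearization that has as few flights as possible. At most $b$ flights are not free. Every free flight is delivered, since a pending one could be deleted by Lemma 1.

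If the width bound fails, then $b+2$ free flights have the same flow and content at some time between events. We make their lifetimes nested. If the one injected last is not the one delivered first, these two cross, and we exchange them. We then set the innermost flight aside and repeat with the others.

By Lemma 2 there is still no linearization, and the flights are still free. Delete the outermost one. It has $b+1$ flights inside it, so Lemma 1 contradicts minimality. ∎

### B. FIFO Links

In a queue, two packets cannot trade futures without overtaking those between them. We therefore rearrange a whole segment of the queue at once. For $m=1$, the next lemma is essentially the result of Charalampopoulos et al. [14] that every sufficiently long word has a shorter *subsequence cover*. We need a version with multiplicities.

**Lemma 3 (Covering).** Let $m\ge1$, and let $z$ be a word with at most $r$ distinct letters and length at least $G(r)=(2m)^r(r+1)!$. Then $z$ has a factor $y$, in which every letter of $y$ occurs at least twice, with the following property. There are a shorter word $y'$ and letter-preserving maps $\lambda,\varphi,\rho$ from the positions of $y'$ to those of $y$ such that:

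1. $\lambda$ and $\rho$ are strictly increasing, $\varphi$ is injective, and $\lambda\le\varphi\le\rho$;
2. for each position $i$ outside the image of $\varphi$, there are $m$ positions $j$ with $y'_j=y_i$ and $\lambda(j)\le i\le\rho(j)$.

*Proof.* We first find a factor $y$ consisting of $2m(s+1)$ blocks, all with the same set of $s\ge1$ letters. Use induction on $r$. The case $r=0$ is vacuous. For $r>0$, cut a prefix of $z$ into $2m(r+1)$ blocks of length $G(r-1)$. If some block has fewer than $r$ distinct letters, apply the induction hypothesis to it. Otherwise take the whole prefix.

Let $F$ be the subsequence of $y$ formed by the first $m$ occurrences of each letter, and $L$ the subsequence formed by the last $m$ occurrences. Both have length $ms$. The first lies in the first $m$ blocks and the second in the last $m$ blocks. Put $y'=FL$, which is shorter than $y$, and let $\varphi$ send each position to the occurrence it came from.

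- The map $\lambda$ agrees with $\varphi$ on $F$. It sends the $k$-th position of $L$ to an occurrence of its letter in block $m+k$.
- The map $\rho$ agrees with $\varphi$ on $L$. It sends the $k$-th position of $F$ to an occurrence of its letter in block $m+ms+k$.

Property 1 is immediate. Moreover, the image of $\lambda$ lies in the first half of the blocks and that of $\rho$ in the second half.

Let $i$ be outside the image of $\varphi$. It comes after the first $m$ occurrences of its letter and before the last $m$. If $i$ is in the first half, the $m$ copies of its letter in $F$ satisfy Property 2. Otherwise the $m$ copies in $L$ do. ∎

**Theorem 2 (Cut-off for FIFO Links).** Let $I$ and $S$ be $b$-bounded, with at most $h$ hops per packet in $I$. Put $r=b+(h+1)^2P^{h+1}$. If $I$ is not atomic with respect to $S$ over FIFO links, then some execution of width less than $P\,(2b+2)^r(r+1)!$ has no linearization.

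*Proof.* Choose an execution $E$ without a linearization that has as few flights as possible. As before, at most $b$ flights are not free, and all free flights are delivered.

The *route* of a flight is its sequence of contents. Consider two delivered flights with the same route. By induction along the route, the one injected first joins and leaves each queue first. Hence it is also delivered first.

Fix a time $t$ between events and a queue. Read the queue from head to tail as a word $z$. The letter of a free flight consists of its whole route and the number of hops it has made by time $t$. Every other flight gets a letter of its own. There are at most $r$ letters.

Suppose $|z|\ge G(r)$ for $m=b+1$, and apply Lemma 3. The letters of $y$ repeat, so its flights $f_1,\dots,f_{|y|}$ are free. Among those with equal letters, the order of positions is both the order of injection and the order of delivery.

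Let $E_\rho$ be $E$ with the flights $f_i$ deleted for all $i$ outside the image of $\rho$. Define $E_\lambda$ likewise. Both are executions. At time $t$ they have the same state of $I$ and the same contents in every queue, because in both the segment $y$ has become $y'$. Therefore following $E_\rho$ before $t$ and $E_\lambda$ after $t$ gives an execution $E'$. It has the same visible steps as $E$ and fewer flights.

In $E'$, position $j$ of $y'$ is a flight $g_j$ with the past of $f_{\rho(j)}$ and the future of $f_{\lambda(j)}$. Its route is the one recorded in $y'_j$. If $y'_j=y_i$ and $\lambda(j)\le i\le\rho(j)$, then $g_j$ is injected no earlier and delivered no later than $f_i$. Thus $g_j$ lies inside $f_i$.

Map $g_j$ to $f_{\varphi(j)}$, and every other flight to itself. Properties 1 and 2 give the hypotheses of Lemma 1. So $E'$ has no linearization, contradicting minimality.

Every queue therefore has fewer than $G(r)$ packets at all times, and there are at most $P$ queues. ∎

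### C. One Packet at a Time

Call $S$ *determinate* if every reachable state satisfies one of two conditions:

- all its control steps are visible, and their labels determine their targets;
- all its control steps are hidden and have the same target.

This covers a single controller that requests updates one after another, as in Example 2. The proof below delays each update as long as possible, in the spirit of just-in-time linearization [15].

**Theorem 3 (Single Probe).** Let $S$ be passive and determinate. Under either link discipline, with no bound on hops, every execution without a linearization has a witness of width at most one.

*Proof.* If there is no run at all, the empty set is a witness. Otherwise, by determinacy, all runs follow prefixes of one state sequence $s_0,s_1,\dots$. They differ only in the timing of hidden steps and in where they stop. Call the position of a run in this sequence its *index*. Immediately after a given visible step, all runs have the same index.

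Construct the *lazy run* by scanning the events in order.

- At a visible step, take the outstanding hidden steps just before it, and then take the visible step.
- At the delivery of $f$, let $i(f)$ be the least index, not below the lazy index at the injection of $f$, whose state has a loop for the flow of $f$. If $i(f)$ exceeds the current index, advance to it just before the delivery. The construction *fails* if $i(f)$ does not exist or cannot be reached by hidden steps.

If the construction never fails, the lazy run serves every delivered flight. So it fails at some flight $f_1$.

Given $f_k$, consider the last event before its injection at which the lazy index increased. If that event is a delivery, let $f_{k+1}$ be the delivered flight. If it is a visible step, or there is no such event, stop. This gives flights $f_1,\dots,f_q$ with pairwise disjoint lifetimes.

Suppose that some run serves them all. At the injection of $f_q$, its index is at least the lazy index. If this holds at the injection of $f_k$, then serving $f_k$ requires reaching $i(f_k)$ before $f_k$ is delivered. For $k>1$, the number $i(f_k)$ is the lazy index at the injection of $f_{k-1}$. By induction, the run reaches $i(f_1)$ before the delivery of $f_1$. This is impossible, because the construction failed there. ∎

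## IV. A Framework for Atomicity

We use Rackoff's bound in the following form [16], [17]. Consider a Petri net with $d$ places, arc weights at most $n$, and a finite control of $M$ states. Every reachable control state is reached by a firing sequence of length at most $(Mn)^{2^{O(d\log d)}}$.

**Theorem 4 (Decision Procedures).**

(a) Over unordered links and for passive $S$, atomicity is in 2-EXPSPACE. It is in EXPSPACE if $I$ is passive, or if $P$ is polynomially bounded.

(b) For bounded $I$ and $S$, atomicity is decidable over unordered links, and over FIFO links with bounded hops.

(c) Let $I$ be passive with finite control, and let $S$ be passive and determinate. Then atomicity is in PSPACE under either link discipline, with no bound on hops.

*Proof.* (a) We simulate $I$ by a Petri net with finite control. On injection, a packet may be *marked*, provided that at most $K=P^3$ marked packets are then in flight. There is one place for each variable of $I$. There is also one place for each content, counting the unmarked packets with that content.

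The control lists the marked packets in flight, in order of injection, with their first and current contents. It also stores a set $Z$ of pairs $(s,\mu)$. Here $s$ is a state of $S$, and $\mu$ maps the packet prefixes $N$ of $S$ to $\{0,\dots,K\}$. Say that $s$ *offers* $N$ if some component $X$ of $s$ has the summand $N;X$.

We maintain the following invariant. A pair $(s,\mu)$ is in $Z$ exactly when some run for the events so far

- ends in $s$ and serves all marked flights delivered so far, and
- for each $N$, has offered $N$ during the lifetimes of exactly the first $\mu(N)$ listed packets.

One number per policy suffices. If $N$ has been offered during the lifetime of a listed packet, it has also been offered during that of every older listed packet.

To *refresh* $(s,\mu)$, set $\mu(N)$ to the length of the list for every $N$ offered by $s$. To *close* $Z$, refresh its pairs and add all pairs reachable by hidden steps, refreshing after each step. Initially $Z$ is the closure of $\{(s_0,0)\}$. It is closed again after every event, following these updates:

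- At a visible step, replace each pair by its successors under that label.
- At the delivery of the $i$-th listed packet with flow $(\sigma,\sigma')$, keep the pairs with $\mu(N)\ge i$ for some $N$ such that $(\sigma,\sigma')\in[\![N]\!]$. Remove the packet from the list, and decrement every value $\mu(N)\ge i$.

The invariant follows by induction on the events. If $Z$ becomes empty, the delivered marked flights form a witness. Conversely, marking the witness of Theorem 1(a) makes $Z$ empty. So $I$ is not atomic if and only if a control state with $Z=\emptyset$ is reachable.

There are at most $2^{O(n)}(K+1)^n=2^{O(n^2)}$ pairs. Hence $\log M=2^{O(n^2)}$, and transitions, including the relations $[\![N]\!]$, can be computed in exponential space. By Rackoff's bound, a firing sequence can be guessed step by step in space $2^{O(d\log d)}\cdot2^{O(n^2)}$, where $d\le n+P$.

This space is doubly exponential in general, and exponential if $P$ is polynomially bounded. If $I$ is passive, unmarked flights can be deleted, so their places can be omitted and $d\le n$. Savitch's theorem removes the nondeterminism.

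(b) By Theorems 1(b) and 2, it suffices to consider executions of a computable width $K$. Store all packets in flight, with their first and current contents and their queue order, in the finite control. The places count the variables of $I$.

As in [6], the control also stores all pairs $(s,\theta)$ reachable by linearizations of the events so far. For each packet in flight, $\theta$ records whether it has been assigned a step and, if so, the output of that step. Between events, this set is closed under hidden steps and under packet steps assigned to unassigned packets. A visible step is followed in $S$. A delivery retains the pairs that recorded the delivered content.

The set becomes empty exactly when the execution has no linearization. Reachability of such a control state is decidable by Rackoff's bound.

(c) All flights are free. By Theorem 3 we may delete all but those of a witness of width at most one, so the link discipline is irrelevant. It remains to search for an execution in which the lazy run cannot follow a visible step or fails at a delivery.

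The search stores the states of $I$ and of the lazy run. If a packet is in flight, it also stores its first content, its current content, a guess of its last content, and one bit. The bit records whether the lazy run has already served that flow since the injection.

All this takes polynomial space. Membership in $[\![N]\!]$ is decidable in polynomial space, by recursion on $N$ with Savitch's method for the star. ∎

If $I$ and $S$ have state sets $C$ and $Q$, the graph searched in (c) has $O(|C|\,|Q|\,P^3)$ vertices. It contains no interleavings of different packets.

### A. Concurrent Objects

Consider an explicitly given library with a finite shared memory and finite-state methods. Its sequential specification is a nondeterministic finite automaton with all states accepting. A method is a *reader* if all its transitions in the specification are loops. Its implementation may still write to shared memory, for instance to take a lock.

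**Corollary 1.** Given such a library, its specification and a number $k$ in unary, the following problem is in EXPSPACE: is every history linearizable in which at most $k$ non-reader calls are pending at any time? The number of pending readers is unrestricted.

*Proof.* Represent each reader call by a packet whose content is its local state. The shared memory is a component of $I$ whose packet summands are the steps of the readers. A further $k$ components execute the other calls. They access memory by hidden handshakes and announce calls and returns to a listener component on visible channels.

In $S$, the automaton is a component whose reader transitions are packet loops. Each of $k$ further components repeatedly announces a call, performs one hidden handshake with the automaton, and announces the resulting return.

Definition 3 is then linearizability of the library. The specification is passive and $P$ is polynomial, so Theorem 4(a) applies. ∎

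## V. Lower Bounds

We describe networks as finite automata labelled with policies and channel names. A state becomes a variable, and a name $x$ becomes $x!\mathbf1$, received by a component $R\triangleq\bigoplus_x x?\mathbf1;R$.

Two reductions use a passive implementation that we call the *gate*. It performs the visible steps $\mathit{begin}$, then any word $w$ over an alphabet $\Gamma$, then $\mathit{end}$. Packets have a kind and a stage in $\{0,1,2\}$, and the stage determines the link. They enter at stage 0, can move to stage 1 only before $\mathit{begin}$, can move to stage 2 only after $\mathit{end}$, and are delivered at stage 2.

An execution containing $\mathit{end}$ can deliver any finite multiset of kinds. Each delivered flight is alive from before $\mathit{begin}$ until after $\mathit{end}$. Other executions deliver nothing. Our specifications match those by moving, on $\mathit{begin}$, to a sink that loops on $\Gamma$ and does not allow $\mathit{end}$.

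**Theorem 5 (Hardness).** Over unordered links, and already for finite-control $I$, atomicity is:

(a) EXPSPACE-hard for passive $I$ and $S$;

(b) 2-EXPSPACE-hard for arbitrary $I$ and passive $S$;

(c) PSPACE-hard under the assumptions of Theorem 4(c).

*Proof.* (a) Hamza [7] proves the following problem EXPSPACE-hard. Given an automaton $B$ over $\Gamma\uplus A$, can every $w\in\Gamma^*$ be turned into an accepted word by inserting each letter of $A$ exactly once?

Use the gate with kinds $A$. After $\mathit{begin}$, the specification can simulate $B$ while counting insertions. An insertion of $a$ consists of two hidden steps through an intermediate state, which has a loop for the flow of kind $a$. There are no other packet steps. The step $\mathit{end}$ requires an accepting state and exactly $|A|$ insertions.

A run serves packets of all kinds exactly when it inserts every letter at least once, and hence exactly once. Such a run also serves any other multiset of delivered packets. So the gate is atomic if and only if the instance is positive.

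(b) A transducer-defined Petri net has the words of $\Sigma^\ell$ as places. Three finite automata, reading tuples of words letter by letter, define its transitions: moves $u\to v$, forks $u\to v,w$, and joins $u,v\to w$. Given words $w_{\rm init},w_{\rm fin}\in\Sigma^\ell$, it is 2-EXPSPACE-hard to decide whether one token on $w_{\rm init}$ can lead to a token on $w_{\rm fin}$ [18].

A packet has $\ell$ fields over $\Sigma$ and a role in $\{\mathit{new},\mathit{idle},1,2,3,\mathit{dead}\}$. Packets enter as *new* and are never delivered. Idle packets represent tokens. The automaton $I$ first turns one new packet into the token $w_{\rm init}$. It then fires transitions as follows.

1. It gives distinct numbered roles to idle packets for the inputs, and to new packets for the outputs. Each such hop advances $I$, so exactly one packet holds each role in use.
2. It guesses an accepting computation of the relevant transducer. At each position, separate hops test the letters of the inputs and write those of the outputs.
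3. It makes the inputs dead and the outputs idle.

Between firings, a hop that tests an idle packet for $w_{\rm fin}$ enables a visible step. The construction has polynomial size. With $S=\bot$, atomicity fails exactly when $w_{\rm fin}$ is coverable.

(c) Store a configuration of a linearly bounded machine in the header, and let a hop perform one machine step. Let $\mathit{in}$ select the initial configuration and $\mathit{out}$ the accepting ones. With $S=\bot$, atomicity fails exactly when the machine accepts. ∎

The next reductions adapt familiar ideas: a queue as a tape [19], pending calls as counters [8], and a counter that compares two positions [20].

**Theorem 6 (Undecidability).** Atomicity is undecidable in each of the following cases, already for finite-control $I$ and two hops per packet:

(a) FIFO links, arbitrary $I$ and passive $S$;

(b) unordered links, arbitrary $I$ and 1-bounded $S$;

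(c) either link discipline, passive $I$ and arbitrary $S$.

*Proof.* (a) Simulate a queue automaton. To enqueue a letter, $I$ writes it into a packet and moves that packet from an ingress link to a work link. To dequeue, it tests the packet at the head of the work link and moves it to a third link. Nothing is delivered, and halting enables a visible step. With $S=\bot$, atomicity fails exactly when the automaton halts.

(b) Simulate a two-counter machine that starts with zero counters. Counter $i$ is the number of packets of kind $i$ at stage 1. An increment moves a packet from stage 0 to stage 1. A decrement moves one to stage 2, where it may be delivered. Instead of testing counter $i$ for zero, $I$ emits consecutive visible steps $z_i,z_i'$ and assumes success. On halting it emits $\mathit{halt}$.

The specification has states $s_0,s_1,s_2,\top$, each with loops for both flows. It has steps

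$$s_0\xrightarrow{z_i}s_i\xrightarrow{z_i'}s_0,$$

and a triggering step from $s_i$ to $\top$ labelled with the flow of kind $i$. The state $\top$ loops on all visible labels, and no other state allows $\mathit{halt}$. This network is 1-bounded.

Executions without $\mathit{halt}$ have linearizations. If an execution makes a false zero claim, a packet of that kind is alive between $z_i$ and $z_i'$. It can trigger the move to $\top$, so this execution also has a linearization. Hence $I$ is atomic if the machine does not halt.

If the machine halts, simulate it faithfully. Inject each packet just before its increment and deliver it just after its decrement. No packet of kind $i$ is alive during a zero claim for counter $i$. So $\top$ is unreachable and $\mathit{halt}$ cannot be matched.

(c) Let morphisms $u,v:\Gamma^*\to\Sigma^*$ form an instance of Post's correspondence problem. Let $k\ge1$ bound the lengths of the images of letters, and let $\#$ be a fresh symbol. Use the gate with one kind of packet.

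The specification takes packet steps only between $\mathit{begin}$ and $\mathit{end}$. It accepts the empty word with any number of packet steps. On a nonempty word $w$ it has three branches.

1. It takes at most $k$ packet steps after each letter, and fewer after some letter.
2. It takes at least $k$ packet steps after each letter, and more after some letter.
3. While reading $w$, it guesses a position in $u(w)\#$ and a position in $v(w)\#$, and checks that their symbols differ. After a letter $a$ it takes $k+\alpha-\beta$ packet steps. Here $\alpha$ and $\beta$ count the symbols of this occurrence of $u(a)$ and of $v(a)$ that precede the respective guessed position.

Each branch needs only finitely many states. The first two together permit every total other than $k|w|$. The third permits the total $k|w|$ exactly when it can guess equal positions with different symbols, that is, when $u(w)\ne v(w)$.

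An execution with $q$ delivered flights and no pending ones needs exactly $q$ packet steps. Pending flights only give the specification more choices. Thus the gate is atomic if and only if the instance has no solution. ∎

Theorems 4, 5 and 6 establish the table of Section I.

## VI. Conclusions

The atomicity assumption of DyNetKAT can be checked against a hop-by-hop implementation without bounding the traffic. Over unordered links, this holds for all networks of Definition 1 when the specification is passive and has finite control. Over FIFO links with bounded hops, it holds when packets change the state of each side boundedly often. For an arbitrary implementation, a single packet-triggered change in the specification already makes the problem undecidable.

Three questions remain open. We have not determined the exact complexity of the cases marked "decidable" in the table. We do not know whether the hop bound can be removed from Theorem 2, except in the determinate case of Theorem 3. Finally, our semantics does not cover multicast, where all copies of a packet should be explained by one state of the specification.
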